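# Forward–Backward Splitting Methods with Self-Adaptive Matrix Step-Sizes for Solving Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $0\in(A+B)(p)$ in a product of $m$ real Hilbert spaces, where $A$ is maximal monotone, $B$ is Lipschitz continuous, and $A+B$ is monotone and has a zero. The relaxed forward–backward method of Cholamjiak, Hieu and Cho adapts one scalar step-size. We adapt a diagonal or block-diagonal $m\times m$ matrix instead, by a closed formula that involves no problem constant. We assume that the resolvent of $A$ can be evaluated for such step-sizes. First, for strongly monotone problems, we obtain the linear rate of the best preconditioner of this form, up to an absolute constant in the exponent and an additive cost polynomial in $m$. Second, a regularized version converges strongly without strong monotonicity. If $A+B$ is strongly monotone near the solution, its asymptotic rate is, in the same sense, that of the best local preconditioner. Finally, we show that methods with scalar coefficients cannot have these rates, and that some polynomial dependence on $m$ is necessary for a natural class of coordinatewise rules.

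**Keywords** Variational inclusion · Forward–backward splitting · Adaptive step-size · Optimal preconditioning · Convergence rate

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Given a maximal monotone operator $A$ and an $L$-Lipschitz continuous operator $B$ on a real Hilbert space $\mathscr H$, we are concerned with the *variational inclusion*

$$\text{Find } p\in\mathscr H \text{ such that } 0\in(A+B)(p). \tag{VI}$$

Variational inequalities, composite minimization problems and saddle point problems all have this form. A standard tool for monotone $B$ is Tseng's method [18]. Cholamjiak, Hieu and Cho [7] studied its relaxed, self-adaptive version

$$\begin{cases}y_n=J_{\lambda_nA}(x_n-\lambda_nBx_n),\\ x_{n+1}=(1-\theta_n)x_n+\theta_ny_n+\theta_n\lambda_n(Bx_n-By_n),\\ \lambda_{n+1}=\min\{\lambda_n,\ \mu_n\|x_n-y_n\|/\|Bx_n-By_n\|\}.\end{cases}\tag{RFBSM}$$

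They proved that it converges weakly without knowledge of $L$ [7, Theorem 1]. If $B$ is $\gamma$-strongly monotone, they obtained a linear rate corresponding to $O((L/\gamma)^2\log(1/\varepsilon))$ iterations for accuracy $\varepsilon$ [7, Theorem 2].

More is known about scalar step-sizes. Tseng's analysis gives $O((L/\gamma)\log(1/\varepsilon))$ iterations, and this order is optimal in terms of $L$ and $\gamma$. Wider parameter ranges appear in [2], and monotonicity of the sum alone is treated in [13]. Rules that follow local Lipschitz constants are developed in [14,16,17]. Anchoring gives optimal or nearly optimal residual bounds for monotone problems [4,8].

These methods work in one fixed inner product. Rescaling the variables may reduce $L/\gamma$ by an arbitrarily large factor, but a good scaling is usually unknown. It is therefore natural to ask for a step-size rule that performs as well as the best scaling.

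For smooth strongly convex minimization on $\mathbb R^m$ such rules exist. Multidimensional backtracking [12] loses a factor of order $\sqrt m$ against the best diagonal preconditioner, and online scaling [10] removes this factor asymptotically. These are the closest results to ours. They use the objective function to compare progress across metrics, and the problem (VI) has no objective function.

For monotone problems, the variable metric version of Tseng's method [19] takes the metrics as given, subject to a summability condition on their changes. Coordinatewise methods of AdaGrad type [9] come with sublinear bounds. The quasi-Newton methods of [11] converge superlinearly, but for equations with a regular Jacobian. To our knowledge, no method for (VI) has been shown to attain the rate of the best unknown preconditioner.

We provide such a method. Let $\mathscr H$ be a product of $m$ spaces, and let the step-size be a positive definite $m\times m$ matrix $\Lambda$ with a prescribed block-diagonal pattern. As in (RFBSM), an iteration needs two values of $B$ and one resolvent, now $J_{\Lambda A}$. For diagonal $\Lambda$ and separable $A$, this resolvent costs the same as the usual one. Our results are as follows.

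1. Suppose that the problem is strongly monotone, with condition number $\kappa$ in some unknown metric $M$ of the prescribed pattern. Let $\ell$ be the logarithmic size of $M$, defined in (2). Then the residual is reduced by the factor $e^{-D}$ within
$$O\big(\kappa D+(\kappa+m\ell)^2\log(\kappa+m\ell)\big)$$
iterations, and also within $O(Q\log 2Q)$ iterations, where $Q=\kappa(m\ell+D)$ (Theorem 2). The value $\kappa=L/\gamma$ is always available under the assumptions of [7, Theorem 2].
2. Under the assumptions of [7, Theorem 1], a regularized version converges strongly and reaches residual $\varepsilon$ in $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ iterations. If the best local condition number $\kappa_*(p)$ at the solution is finite, the same algorithm needs only $(C\kappa_*(p)+o(1))\log(1/\varepsilon)$ iterations, where $C$ is absolute (Theorem 3).
3. There are problems with $\kappa=2$ on which every method with scalar coefficients has convergence factor $1-O(2^{-m/2})$ at best. On the other hand, a natural class of coordinatewise rules cannot avoid a polynomial dependence on $m$ (Propositions 1 and 2).

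The gain from preconditioning requires $m>1$. Our basic step differs from that of (RFBSM): it is the composite extragradient step of Cai, Oikonomou and Zheng [4] with the anchor removed. The new ingredients are the matrix update and a Lyapunov function that couples the residual with a variant of the trace–determinant function of Byrd and Nocedal [3].

Section 2 collects notation and auxiliary facts. Sections 3 and 4 treat the strongly monotone and the monotone case. Section 5 applies the results to signal recovery, and Sect. 6 contains the lower bounds.

## 2 Preliminaries

Put $T=A+B$ and $Z=T^{-1}(0)$. We assume throughout:

**(H)** $A$ is maximal monotone, $B:\mathscr H\to\mathscr H$ is $L$-Lipschitz continuous, $T$ is monotone, and $Z\ne\emptyset$.

Let $\mathscr H=\mathscr H_1\times\dots\times\mathscr H_m$, where the factors may have infinite dimension. Fix a partition of $\{1,\dots,m\}$ into groups such that the factors within a group coincide. Let $\mathscr S$ be the set of symmetric $m\times m$ matrices $X$ with $X_{ij}=0$ whenever $i$ and $j$ lie in different groups. Let $\mathscr P$ be the set of positive definite matrices in $\mathscr S$.

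These matrices act on $\mathscr H$ by $(Xu)^i=\sum_jX_{ij}u^j$. Singleton groups give one step-size for each factor. A single group with $\mathscr H=\mathbb R^m$ gives all positive definite matrices.

For $u\in\mathscr H$, define $G(u)\in\mathscr S$ by $G(u)_{ij}=\langle u^i,u^j\rangle$ for $i,j$ in the same group. Then $G(u)\succeq0$ and

$$\operatorname{tr}(XG(u))=\langle u,Xu\rangle,\qquad X\in\mathscr S. \tag{1}$$

For $X\in\mathscr P$ we write $\|u\|_X^2=\langle u,Xu\rangle$. If $\Lambda\in\mathscr P$, then $\Lambda A$ is maximal monotone for the inner product $\langle\cdot,\Lambda^{-1}\cdot\rangle$. Hence $J_{\Lambda A}=(I+\Lambda A)^{-1}$ is defined everywhere and is nonexpansive for $\|\cdot\|_{\Lambda^{-1}}$.

**Definition 1** Let $\kappa\ge1$. A matrix $M\in\mathscr P$ is *$\kappa$-admissible* if

$$\|Bx-Bx'\|_{M^{-1}}\le\|x-x'\|_M, \tag{L}$$

$$\|y-y'\|_M^2\le\kappa\langle v-v',y-y'\rangle \tag{S}$$

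for all $x,x'\in\mathscr H$ and all $(y,v),(y',v')\in\operatorname{Graph}(T)$. It is *locally $\kappa$-admissible at $p\in Z$* if, for some $r>0$, (L) holds on the closed ball $\mathbb B(p,r)$ and (S) holds on

$$U_r=\{(y,v)\in\operatorname{Graph}(T):\|y-p\|\le r,\ \|v\|\le r\}.$$

The infimum of all $\kappa$ for which a locally $\kappa$-admissible matrix exists is denoted by $\kappa_*(p)\in[1,\infty]$.

If $B$ is $\gamma$-strongly monotone, then $LI$ is $(L/\gamma)$-admissible. Given an initial step-size $\lambda_0>0$, we put

$$\ell(M)=1+\max\{|\log t|:t\text{ is an eigenvalue of }\lambda_0M\}. \tag{2}$$

**Lemma 1** *Let $\Lambda\in\mathscr P$, $0\preceq F\in\mathscr S$ and $t=\operatorname{tr}(\Lambda^{-1}F)$. Then $F\preceq t\Lambda$ and $\det(\Lambda+F)\ge(1+t)\det\Lambda$. If $t<1$, then $\Lambda-F\in\mathscr P$ and $\det(\Lambda-F)\ge(1-t)\det\Lambda$.*

*Proof* The eigenvalues $t_i$ of $\Lambda^{-1/2}F\Lambda^{-1/2}$ are nonnegative and sum to $t$. Thus $t_i\le t$ and $\prod(1+t_i)\ge1+t$. If $t<1$, then also $\prod(1-t_i)\ge1-t$. □

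**Lemma 2** *The operator $T$ is maximal monotone. Let $a\in\mathscr H$ and $R=\operatorname{dist}(a,Z)$. For $\sigma>0$, the operator $T_\sigma=T+\sigma(\cdot-a)$ has a unique zero $p_\sigma$, and*

$$\|p_\sigma-a\|\le R,\qquad \|y-p_\sigma\|\le\|v\|/\sigma\quad\text{for } v\in T_\sigma y.$$

*Moreover, $p_\sigma$ converges strongly to the projection $P_Za$ as $\sigma\downarrow0$.*

*Proof* If $0<\lambda<1/L$, then $y\mapsto J_{\lambda A}(c-\lambda By)$ is a contraction for every $c$. So $I+\lambda T$ is surjective, and $T$ is maximal by Minty's theorem. Existence, uniqueness and convergence of $p_\sigma$ hold for every maximal monotone operator with a zero [1, Theorem 23.44].

For $p=P_Za$, monotonicity gives $\langle a-p_\sigma,p_\sigma-p\rangle\ge0$, and hence $\|p_\sigma-a\|\le R$. The other estimate follows from the $\sigma$-strong monotonicity of $T_\sigma$. □

**Lemma 3** *If $p\in Z$ and $\kappa_*(p)<\infty$, then there are $c,r_0>0$ such that $\|y-p\|\le c\|v\|$ whenever $v\in Ty$ and $\|v\|\le r_0$. In particular, $Z=\{p\}$.*

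*Proof* Let $M$ be locally $\kappa$-admissible with radius $r$. Taking $(y',v')=(p,0)$ in (S) gives the estimate on $U_r$ with $c=\kappa\|M^{-1}\|$.

Put $r_0=\min\{r,r/c\}/3$, and suppose that $v\in Ty$, $\|v\|\le r_0$ and $\|y-p\|>r$. Let $\lambda=\|y-p\|/r_0$. For $t\in[0,1]$ define

$$h_t=p+t(y+\lambda v-p),\qquad y_t=J_{\lambda T}h_t,\qquad v_t=(h_t-y_t)/\lambda\in Ty_t .$$

Since $I-J_{\lambda T}$ is nonexpansive and vanishes at $p$, we have $\|v_t\|\le2r_0$. The continuous path $y_t$ joins $p$ to $y$, so $\|y_t-p\|=r$ for some $t$. Then $(y_t,v_t)\in U_r$ and $r\le2cr_0<r$, which is impossible. Thus every pair with $\|v\|\le r_0$ belongs to $U_r$. □

## 3 Forward–Backward Splitting Method with Matrix Step-Sizes

The method keeps a pair $(y_n,v_n)$ in the graph of $T$. After a successful trial it slightly enlarges the step-size in the direction just travelled. After an unsuccessful trial it shrinks the step-size, mainly in the directions involved in the failure.

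**Algorithm 1** (Basic method with learning rate $\eta$)

**Initialization:** Take $(y_0,v_0)\in\operatorname{Graph}(T)$ and $\lambda_0,\eta>0$. Set $\Lambda_0=\lambda_0I$.

**Iterative Steps:** Stop if $v_n=0$. Otherwise proceed as follows.

(C1) Compute
$$x_n=y_n-\Lambda_nv_n,\qquad \hat y_n=J_{\Lambda_nA}(y_n-\Lambda_nBx_n),$$
and put $s_n=\hat y_n-x_n$ and $e_n=B\hat y_n-Bx_n$.

(C2) If $\|e_n\|_{\Lambda_n}\le\frac12\|s_n\|_{\Lambda_n^{-1}}$, *accept* the trial and set
$$y_{n+1}=\hat y_n,\qquad v_{n+1}=\Lambda_n^{-1}(y_n-\hat y_n)+e_n,\qquad \Lambda_{n+1}=\Lambda_n+\eta\,\frac{G(y_{n+1}-y_n)}{\|v_n\|^2_{\Lambda_n}} .$$

(C3) Otherwise *reject* the trial, keep $(y_{n+1},v_{n+1})=(y_n,v_n)$, and set
$$\Lambda_{n+1}=\Lambda_n-F_n,\qquad F_n=\frac16\left(\frac{G(s_n)}{\|s_n\|^2_{\Lambda_n^{-1}}}+\frac{G(\Lambda_ne_n)}{\|e_n\|^2_{\Lambda_n}}+\frac{\Lambda_n}{m}\right).$$

Every trial counts as one iteration, whether it is accepted or not. The definition of the resolvent gives $v_n\in Ty_n$ for all $n$. In (C3) we have $e_n\neq0$, and hence $s_n\ne0$. By (1), $\operatorname{tr}(\Lambda_n^{-1}F_n)=1/2$, so $\Lambda_{n+1}\in\mathscr P$ by Lemma 1. For diagonal step-sizes, both updates need only the norms of the components of vectors already computed.

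For a fixed $M\in\mathscr P$, we use the quantities

$$W_n=\|v_n\|_{\Lambda_n}^2,\qquad \tau_n=\operatorname{tr}(M\Lambda_n),\qquad \Phi_n=6m\log\Big(1+\frac{\tau_n}m\Big)-\log\det(M\Lambda_n).$$

Let $t_1,\dots,t_m>0$ be the eigenvalues of $M\Lambda_n$. By concavity of the logarithm,

$$\Phi_n\ge\sum_i\big(6\log(1+t_i)-\log t_i\big)\ge\sum_i|\log t_i|.$$

Consequently,

$$\Phi_n\ge0,\qquad e^{-\Phi_n}M^{-1}\preceq\Lambda_n\preceq e^{\Phi_n}M^{-1}. \tag{3}$$

With $\ell=\ell(M)$ we have $1+\tau_0/m\le2e^{\ell-1}\le e^\ell$, and so

$$\Phi_0\le7m\ell. \tag{4}$$

**Lemma 4** *Let $M\in\mathscr P$, $\kappa\ge1$, $\eta\le1/(12\kappa)$ and $2\le\beta\le1/(4\eta\kappa)$. If trial $n$ is rejected, assume (L) for $x_n,\hat y_n$. If it is accepted, assume (S) for $(y_n,v_n),(y_{n+1},v_{n+1})$. Then*

$$W_{n+1}e^{\beta\Phi_{n+1}}\le e^{-\beta\eta/6}\,W_ne^{\beta\Phi_n}. \tag{5}$$

*Proof* Write $\Lambda=\Lambda_n$. We establish three claims.

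**Claim 1** *Inequality (5) holds for a rejected trial.*

*Proof of Claim 1.* By the Cauchy–Schwarz inequality and (L),

$$\|e_n\|_\Lambda^2\le\|e_n\|_{M^{-1}}\|\Lambda e_n\|_M\le\|s_n\|_M\|\Lambda e_n\|_M .$$

Since the trial is rejected, it follows that

$$\frac{\|s_n\|_M^2}{\|s_n\|^2_{\Lambda^{-1}}}+\frac{\|\Lambda e_n\|_M^2}{\|e_n\|_\Lambda^2}\ge\frac{2\|s_n\|_M\|\Lambda e_n\|_M}{\|s_n\|_{\Lambda^{-1}}\|e_n\|_\Lambda}\ge\frac{2\|e_n\|_\Lambda}{\|s_n\|_{\Lambda^{-1}}}>1 .$$

By (1), this gives $\operatorname{tr}(MF_n)\ge\frac16(1+\tau_n/m)$, that is,

$$1+\frac{\tau_{n+1}}m\le\Big(1-\frac1{6m}\Big)\Big(1+\frac{\tau_n}m\Big).$$

Lemma 1 gives $\det\Lambda_{n+1}\ge\frac12\det\Lambda$. Therefore $\Phi_{n+1}-\Phi_n\le-1+\log2\le-\eta/6$. Also $W_{n+1}\le W_n$, because $\Lambda_{n+1}\preceq\Lambda$. This proves the claim.

**Claim 2** *For an accepted trial, put*

$$u=\Lambda^{-1}(y_n-y_{n+1}),\qquad q=\langle v_{n+1}-v_n,y_{n+1}-y_n\rangle,\qquad \omega=1-\frac{\|v_{n+1}\|_\Lambda^2}{W_n}.$$

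*Then, using only the monotonicity of $T$, we have $0\le\omega\le1$ and*

$$2q+\tfrac34\|v_n-u\|_\Lambda^2\le\omega W_n. \tag{6}$$

*Proof of Claim 2.* We have $v_{n+1}-u=e_n$ and $s_n=\Lambda(v_n-u)$. Thus the acceptance test reads $\|v_{n+1}-u\|_\Lambda\le\frac12\|v_n-u\|_\Lambda$. Hence

$$\begin{aligned}\|v_{n+1}\|_\Lambda^2-\|v_n\|_\Lambda^2&=\|v_{n+1}-u\|_\Lambda^2-\|v_n-u\|_\Lambda^2+2\langle v_{n+1}-v_n,\Lambda u\rangle\\&\le-\tfrac34\|v_n-u\|_\Lambda^2-2q .\end{aligned}$$

This is (6), and $q\ge0$ gives $\omega\ge0$.

**Claim 3** *Inequality (5) holds for an accepted trial.*

*Proof of Claim 3.* Put $\xi=\|u\|_\Lambda^2/W_n$. By (6), $\|v_n-u\|_\Lambda^2\le\frac43\omega W_n$. The triangle inequality and $W_n\le2\|u\|_\Lambda^2+2\|v_n-u\|^2_\Lambda$ then give

$$\tfrac12-\tfrac43\omega\le\xi\le(1+2/\sqrt3)^2<5. \tag{7}$$

By (1), $\operatorname{tr}(\Lambda^{-1}(\Lambda_{n+1}-\Lambda))=\eta\xi$. So Lemma 1 yields

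$$W_{n+1}\le(1+\eta\xi)(1-\omega)W_n,\qquad \det\Lambda_{n+1}\ge(1+\eta\xi)\det\Lambda .$$

From (1), (S) and (6),

$$\tau_{n+1}-\tau_n=\frac{\eta\|y_{n+1}-y_n\|_M^2}{W_n}\le\frac{\eta\kappa q}{W_n}\le\frac{\eta\kappa\omega}2 .$$

It follows that $\Phi_{n+1}-\Phi_n\le3\eta\kappa\omega-\log(1+\eta\xi)$. Therefore $W_{n+1}e^{\beta\Phi_{n+1}}\le e^{-E}W_ne^{\beta\Phi_n}$, where

$$E=(1-3\beta\eta\kappa)\,\omega+(\beta-1)\log(1+\eta\xi).$$

Since $\eta\xi\le1/2$, we have $\log(1+\eta\xi)\ge\frac34\eta\xi$. Using $\beta-1\ge\beta/2$, $\beta\eta\le\beta\eta\kappa\le1/4$ and (7), we obtain

$$E\ge\frac\omega4+\frac38\beta\eta\Big(\frac12-\frac43\omega\Big)=\frac{3\beta\eta}{16}+\Big(\frac14-\frac{\beta\eta}2\Big)\omega\ge\frac{\beta\eta}6 .$$

This completes the proof. □

**Theorem 1** *Let $M$ be $\kappa$-admissible, $\ell=\ell(M)$ and $\eta\le1/(12\kappa)$. Then Algorithm 1 satisfies*

$$\|v_n\|\le\|v_0\|\exp\Big(\frac{m\ell}{\eta\kappa}-\frac n{48\kappa}\Big). \tag{8}$$

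*Moreover, $\|y_n-p\|\le\kappa\|M^{-1}\|\,\|v_n\|$, where $p$ is the unique solution of (VI).*

*Proof* Take $\beta=1/(4\eta\kappa)\ge3$. By (2), (3), (5) and (4),

$$\lambda_0\|v_n\|^2\le e^\ell\|v_n\|^2_{M^{-1}}\le e^\ell W_ne^{\beta\Phi_n}\le\lambda_0\|v_0\|^2\exp\Big(8\beta m\ell-\frac{\beta\eta n}6\Big).$$

This is (8). The last assertion follows from (S) with $(y',v')=(p,0)$. □

A learning rate that is too small delays the decay in (8) but does not change its rate. We use this to remove the need to know $\kappa$.

**Algorithm 2** (Restarted method without problem constants)

**Initialization:** Take $\lambda_0>0$ and store a pair $(y_0,v_0)\in\operatorname{Graph}(T)$.

**Iterative Steps:** Round $j=1,2,\dots$ consists of the following runs of Algorithm 1.

(D1) For each $i=1,\dots,j$, a run of $2^j$ iterations with $\eta=2^{-i}$.

(D2) One run of $j2^j$ iterations with $\eta=2^{-j/2}$.

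Each run starts from the stored pair with $\Lambda_0=\lambda_0I$. Its last pair replaces the stored pair if its residual $\|v\|$ is smaller.

An initial pair is obtained from any $a\in\mathscr H$ by

$$y_0=J_{\lambda_0A}(a-\lambda_0Ba),\qquad v_0=(a-y_0)/\lambda_0+By_0-Ba. \tag{9}$$

**Theorem 2** *Let $M$ be any $\kappa$-admissible matrix and $\ell=\ell(M)$. Let $D>0$ and $Q=\kappa(m\ell+D)$. Then Algorithm 2 stores a pair with $\|v\|\le e^{-D}\|v_0\|$ after at most*

$$\min\Big\{1536\,\kappa D+C(\kappa+m\ell)^2\log(\kappa+m\ell),\ \ CQ\log(2Q)\Big\} \tag{10}$$

*iterations, where $C$ is an absolute constant.*

*Proof* The stored residual never increases. By (8), it is enough to complete one run whose learning rate $\eta$ and length $N$ satisfy

$$\eta\le1/(12\kappa),\qquad N\ge48(m\ell/\eta+\kappa D). \tag{11}$$

The first $j$ rounds contain at most $\sum_{i\le j}2i2^i\le4j2^j$ iterations.

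Let $j_0$ be the least integer with $2^{j_0/2}\ge96(\kappa+m\ell)$, and let $j\ge j_0$ be the least integer with $j2^j\ge96\kappa D$. Since $48m\ell2^{j/2}\le2^j/2$, the run (D2) of round $j$ satisfies (11). Either $j=j_0$, or $j2^j\le4(j-1)2^{j-1}<384\kappa D$. This proves the first bound.

Next choose $i$ with $12\kappa\le2^i<24\kappa$, and let $j$ be the least integer with $2^j\ge1152Q$. Then $j\ge i$, and the $i$-th run (D1) of round $j$ satisfies (11). This proves the second bound. □

**Remark 1** Algorithm 2 does not depend on $M$, so (10) holds for all admissible matrices at once. The second bound is nearly linear in $m$. We have not tried to optimize the numerical constants.

## 4 Regularized Forward–Backward Splitting Method

We now assume only (H). Put $\sigma_k=1/k!$ and $B_\sigma=B+\sigma(\cdot-a)$.

**Algorithm 3** (Regularized method for the problem (VI))

**Initialization:** Take $a\in\mathscr H$ and $\lambda_0>0$. Let $(z_0,w_0)$ be the pair given by (9).

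**Iterative Steps:** Stage $k=1,2,\dots$ is as follows.

(E1) Apply Algorithm 2 to $A$ and $B_{\sigma_k}$, starting from $\big(z_{k-1},\,w_{k-1}+\sigma_k(z_{k-1}-a)\big)$, until the stored pair $(y,v)$ satisfies $\|v\|\le\sigma_{k+1}$.

(E2) Set $z_k=y$ and $w_k=v-\sigma_k(y-a)$.

Let $n_k$ denote the total number of iterations in the first $k$ stages.

**Theorem 3** *Assume (H), and put $p=P_Za$ and $R=\|a-p\|$. Then every stage of Algorithm 3 terminates, and the following statements hold.*

(i) *The sequence $\{z_k\}$ converges strongly to $p$. Moreover, $w_k\in(A+B)(z_k)$ and $\|w_k\|\le(R+2)/k!$.*

(ii) *Let $\alpha\in[0,1]$. Suppose that, for $\sigma\in(0,1]$, the operators $A,B_\sigma$ have a $\kappa_\sigma$-admissible matrix $M_\sigma$ with $\kappa_\sigma=O(\sigma^{-\alpha})$ and $\ell(M_\sigma)=O(\log(2/\sigma))$. This is always true for $\alpha=1$. Then $\|w_k\|\le\varepsilon$ is reached within $O(\varepsilon^{-\alpha}\log^3(1/\varepsilon))$ iterations as $\varepsilon\to0$, with a constant depending on the problem, $m$, $a$ and $\lambda_0$.*

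(iii) *If $\kappa_*(p)<\infty$, then $\|z_k-p\|\le\varepsilon$ is reached within*

$$\big(C\kappa_*(p)+o(1)\big)\log(1/\varepsilon)$$

*iterations as $\varepsilon\to0$, where $C$ is an absolute constant.*

*Proof* We proceed in four steps.

**Claim 1** *Every stage terminates, and (i) holds.*

*Proof of Claim 1.* The matrix $(L+\sigma)I$ is $(1+L/\sigma)$-admissible for $A,B_\sigma$. Thus Theorem 2 gives termination, and the assumption of (ii) holds for $\alpha=1$.

By Lemma 2, $\|z_k-p_{\sigma_k}\|\le\sigma_{k+1}/\sigma_k=1/(k+1)$. Hence $z_k\to p$ and $\|z_k-a\|\le R+1$. Consequently,

$$\|w_k\|\le\sigma_{k+1}+(R+1)\sigma_k\le(R+2)\sigma_k.$$

We also record that, for $k\ge2$, the initial residual of stage $k$ is at most

$$\sigma_k+(\sigma_{k-1}-\sigma_k)\|z_{k-1}-a\|\le(R+2)\sigma_{k-1}. \tag{12}$$

So it is enough for stage $k$ to reduce its residual by the factor $e^{-D_k}$, where $D_k=\log\big((R+2)k(k+1)\big)$.

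**Claim 2** *Statement (ii) holds.*

*Proof of Claim 2.* Let $k$ be the least index with $(R+2)\sigma_k\le\varepsilon$. For small $\varepsilon$ we have $\sigma_{k-1}>\varepsilon/(R+2)$ and $k=O(\log(1/\varepsilon))$. In each stage $i\le k$, the quantities $\ell$, $D$ and $\log(2Q)$ in (10) are $O(\log(1/\varepsilon))$. By the second bound in (10), this stage takes $O(\sigma_i^{-\alpha}\log^2(1/\varepsilon))$ iterations. The claim follows from

$$\sum_{i\le k}\sigma_i^{-\alpha}\le(k-1+k^\alpha)\sigma_{k-1}^{-\alpha}=O(k\varepsilon^{-\alpha}).$$

**Claim 3** *Let $M_0$ be locally $\kappa$-admissible at $p$, and put $M=2M_0$. For all large $k$, every run of stage $k$ with $\eta\le1/(24\kappa)$ satisfies (8), with $\ell=\ell(M)$ and with $2\kappa$ in place of $\kappa$.*

*Proof of Claim 3.* Let $r$ be the radius in Definition 1, and write $\sigma=\sigma_k$. For large $k$ we have $\sigma I\preceq M_0$, so that $\sigma\|h\|_{M_0^{-1}}\le\|h\|_{M_0}$ for all $h$. Thus $B_\sigma$ satisfies (L) with the matrix $M$ on $\mathbb B(p,r)$.

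Call a pair $(y,v)\in\operatorname{Graph}(T_\sigma)$ *near* if $(y,w)\in U_r$, where $w=v-\sigma(y-a)$. Any two near pairs satisfy (S) with $M$ and $2\kappa$. By Lemma 2, $\|w\|\le2\|v\|+\sigma R$ for every pair in $\operatorname{Graph}(T_\sigma)$. Hence Lemma 3 provides $\delta>0$ such that, for all large $k$ and all such pairs,

$$\|v\|_{M^{-1}}\le\delta\ \Longrightarrow\ (y,v)\text{ is near and }\{x:\|x-y\|_M\le2\delta\}\subset\mathbb B(p,r). \tag{13}$$

Consider a run with $\eta\le1/(24\kappa)$. We prove by induction that

$$W_ne^{3\Phi_n}\le\delta^2. \tag{14}$$

The number $\Phi_0$ does not depend on $k$, and the initial residual of every run is bounded by (12). So (14) holds for $n=0$ when $k$ is large.

Assume (14) for some $n$. By (3),

$$\|v_n\|^2_{M^{-1}}\le e^{\Phi_n}W_n\le\delta^2,\qquad \|x_n-y_n\|_M^2\le e^{\Phi_n}W_n\le\delta^2 .$$

By (13), the pair $(y_n,v_n)$ is near and $x_n,y_n\in\mathbb B(p,r)$. Since $y_n=J_{\Lambda_nA}\big(y_n+\Lambda_n(v_n-B_\sigma y_n)\big)$, nonexpansiveness, (3) and (L) give

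$$\|\hat y_n-y_n\|_{\Lambda_n^{-1}}\le\|v_n\|_{\Lambda_n}+\|B_\sigma x_n-B_\sigma y_n\|_{\Lambda_n}\le(1+e^{\Phi_n})\sqrt{W_n}.$$

Therefore $\|\hat y_n-y_n\|_M\le2e^{3\Phi_n/2}\sqrt{W_n}\le2\delta$, and $\hat y_n\in\mathbb B(p,r)$. If the trial is accepted, Claim 2 in the proof of Lemma 4 gives $\|v_{n+1}\|^2_{M^{-1}}\le e^{\Phi_n}W_n\le\delta^2$, so the new pair is near.

Thus the hypotheses of Lemma 4 hold at iteration $n$ with $M$ and $2\kappa$. Taking $\beta=3$ yields (14) for $n+1$. Hence these hypotheses hold throughout the run, and the proof of (8) applies without change.

**Claim 4** *Statement (iii) holds.*

*Proof of Claim 4.* Fix $\kappa>\kappa_*(p)$. The proof of Theorem 2 uses admissibility only through (8). By Claim 3, every sufficiently late stage therefore takes at most $3072\kappa D_k+C'$ iterations, where $C'$ does not depend on $k$. Summation gives $n_k\le6144\,\kappa\log k!+O(k)$. Letting $\kappa\downarrow\kappa_*(p)$, we obtain

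$$\limsup_{k\to\infty}\frac{n_k}{\log k!}\le6144\,\kappa_*(p).$$

By (i) and Lemma 3, $\|z_k-p\|\le c(R+2)/k!$ for large $k$. The least $k$ for which this bound is at most $\varepsilon$ satisfies $\log k!=(1+o(1))\log(1/\varepsilon)$. This completes the proof. □

**Remark 2** Values $\alpha<1$ occur without strong monotonicity of $T$. Let $m=2$ and $B(x,y)=(B_1x+K^*y,-Kx)$, where $K$ is bounded and linear, and $B_1$ is strongly monotone and $L_1$-Lipschitz. Then

$$M_\sigma=(L_1+1+\|K\|)\operatorname{diag}(\sigma^{-1/2},\sigma^{1/2})$$

gives $\alpha=1/2$. This is the step-size balance behind the accelerated primal–dual method of [6], which uses the modulus of strong convexity as an input.

## 5 Signal Recovery

The first application in [7] is the LASSO problem

$$\min_{x\in\mathbb R^m}\ \tfrac12\|Kx-b\|^2+\nu\|x\|_1,\qquad \nu>0 .$$

It corresponds to $A=\nu\partial\|\cdot\|_1$ and $Bx=K^\top(Kx-b)$. When $K$ has more columns than rows, $B$ is not strongly monotone and [7, Theorem 2] does not apply. We use diagonal step-sizes, for which $J_{\Lambda A}$ is soft thresholding at the levels $\nu\Lambda_{ii}$.

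**Corollary 1** *Let $p$ be a solution with support $S\neq\emptyset$. Suppose that the column submatrix $K_S$ is injective and that $|(Bp)_i|<\nu$ for $i\notin S$. Then Theorem 3(iii) applies, and*

$$\kappa_*(p)\le\inf\{\operatorname{cond}(\Delta^{-1/2}K_S^\top K_S\Delta^{-1/2}):\Delta\succ0\text{ diagonal}\}.$$

*Proof* Take a diagonal $\Delta\succ0$ and $\kappa$ with $K_S^\top K_S\preceq\Delta\preceq\kappa K_S^\top K_S$, and let $c>1$. Let $M$ equal $c\Delta$ on $S$ and $tI$ elsewhere. For large $t$,

$$\|M^{-1/2}K^\top KM^{-1/2}\|=\|KM^{-1}K^\top\|\le1/c+\|K\|^2/t\le1,$$

which is (L).

If $(y,v)\in U_r$ and $r$ is small, then $|v_i-(By)_i|<\nu$ for $i\notin S$. This forces $y_i=0$. For two pairs in $U_r$ we therefore have

$$\|y-y'\|_M^2\le c\kappa\|K(y-y')\|^2\le c\kappa\langle v-v',y-y'\rangle .$$

So $\kappa_*(p)\le c\kappa$, and $Z=\{p\}$ by Lemma 3. It remains to let $c\downarrow1$ and to take the infimum over $\Delta$. □

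The resulting bound on the asymptotic rate depends only on the active columns, and it does not change when they are rescaled. We do not claim that it is optimal among methods that exploit the gradient structure of $B$.

## 6 Lower Bounds

In this section $A=0$, and $z^0=0,z^1,z^2,\dots$ are the successive points at which a method evaluates $B$. A method *has scalar coefficients* if

$$z^n\in\operatorname{span}\{Bz^0,\dots,Bz^{n-1}\}\qquad\text{for all } n.$$

This class contains both algorithms of [7], started at the origin, with arbitrary step-sizes, relaxation and inertia. It also contains anchored and restarted variants. The following proposition adapts classical constructions; see [15].

**Proposition 1**

(i) *For every integer $k\ge1$ there is a problem with $m=1$ and a $(2k+1)$-admissible matrix on which every method with scalar coefficients satisfies $\|z^n-p\|\ge e^{-n/k}\|p\|$.*

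(ii) *For every $m\ge1$ there is a problem with a $2$-admissible diagonal matrix $M$, where $\ell(M)=O(m)$ for $\lambda_0=1$, on which every method with scalar coefficients satisfies*

$$\|z^n-p\|\ge\frac{\|p\|}{\sqrt{2(n+1)}}\left(\frac{2^{m/2}-1}{2^{m/2}+1}\right)^n .$$

*Proof* (i) Put $q=1+1/k$. On the space of square summable sequences $(z_i)_{i\ge1}$, define $(Bz)_i=qz_i-z_{i-1}$ with the convention $z_0=1$. This operator is $(2+1/k)$-Lipschitz and $(1/k)$-strongly monotone, and its zero is $p_i=q^{-i}$. By induction, $z^n_i=0$ for $i>n$. Hence $\|z^n-p\|\ge q^{-n}\|p\|$.

(ii) Let $\mathscr H$ be the $L^2$ space of the arcsine probability measure on $[1,2^m]$, and let $\mathscr H_i$ consist of the functions supported in $[2^{i-1},2^i]$. Put $(Bz)(t)=t(z(t)-1)$, so that $p=1$. The matrix $M=\operatorname{diag}(2,4,\dots,2^m)$ is $2$-admissible.

By induction, $P=1-z^n$ is a polynomial of degree at most $n$ with $P(0)=1$. Expand $P=\sum_{j\le n}c_jC_j$ in the Chebyshev polynomials of $[1,2^m]$. Then $\|P\|^2\ge\frac12\sum c_j^2$ and $|C_j(0)|\le\varrho^j$, where $\varrho=(2^{m/2}+1)/(2^{m/2}-1)$. The Cauchy–Schwarz inequality gives $1\le\sqrt{2(n+1)}\,\varrho^n\|P\|$. □

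For $m=1$, matrix step-sizes are scalars. Thus (i) shows that the order $\kappa D$ in Theorem 2 cannot be improved by another step-size rule. On the problem in (ii), Algorithm 2 needs $O(\log(1/\varepsilon))$ iterations with an absolute constant, plus a polynomial in $m$. Methods with scalar coefficients need at least order $2^{m/2}\log(1/\varepsilon)$ iterations as $\varepsilon\to0$.

We finally consider the dependence on $m$. Call a method on $\mathbb R^m$ *label-blind* if, for all $n$:

- $z^n_i=z^n_{i'}$ whenever $(Bz^t)_i=(Bz^t)_{i'}$ for all $t<n$;
- $z^n_i=0$ whenever $(Bz^t)_i=0$ for all $t<n$.

The second requirement is the zero-respecting property of [5]. With diagonal step-sizes and $a=0$, Algorithms 1–3 are label-blind.

**Proposition 2** *Let $k\ge2$, $m=k(k+1)$ and $\lambda_0=1$. There is an affine operator $B$ on $\mathbb R^m$ with a $12k$-admissible diagonal matrix $M$, $\ell(M)=O(\log m)$, such that every label-blind method satisfies*

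$$\|Bz^n\|\ge\frac{\|Bz^0\|}{3\sqrt m}\qquad\text{for all } n<m .$$

*Proof* Index the coordinates by $(l,j)$, where $1\le l\le k$ and $1\le j\le k+1$. Put $d_{l,j}=z_{l,j}-z_{l,j-1}$ with $z_{l,0}=0$, and set $d_{0,k+1}=1$. Let $\Gamma=128k^2m$, $q=1+1/k$ and $a_j=(k+1-j)/k$. Define

$$(Bz)_{l,j}=\Gamma a_jd_{l,j}-d_{l-1,k+1}\quad(j\le k),\qquad (Bz)_{l,k+1}=q\,d_{l,k+1}-d_{l-1,k+1}.$$

We first construct $M$. Let $\Delta$ be diagonal, with entries $\Gamma$ for $j\le k$ and $1$ for $j=k+1$. If $B'$ is the linear part of $B$, write $\Delta^{-1/2}B'\Delta^{-1/2}=X+E$, where

$$(Xz)_{l,j}=a_j(z_{l,j}-z_{l,j-1})\quad(j\le k),\qquad (Xz)_{l,k+1}=qz_{l,k+1}-z_{l-1,k+1}$$

and $z_{0,k+1}=0$. We have $\|X\|\le2+1/k$. The inequality $(s-s')s\ge\frac12(s^2-s'^2)$ and summation by parts give $\langle Xz,z\rangle\ge\|z\|^2/(2k)$.

Each row of $E$ has at most two nonzero entries, each of modulus at most $2/\sqrt\Gamma$. Hence $\|E\|\le\sqrt{8m/\Gamma}=1/(4k)$. Thus $X+E$ is $3$-Lipschitz and $1/(4k)$-strongly monotone, so $M=3\Delta$ is $12k$-admissible.

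Now number the coordinates $1,\dots,m$ in lexicographic order. We claim that $d_i(z^n)=0$ for $i>n$. This is clear for $n=0$. Assume it for all $t<n$, and let $i>n$ correspond to $(l,j)$. Then $d_i(z^t)=d_{i-1}(z^t)=0$ for all $t<n$.

If $j\ge2$, it follows that $(Bz^t)_i=(Bz^t)_{i-1}$ for all $t<n$, so $z^n_i=z^n_{i-1}$. If $j=1$, it follows that $(Bz^t)_i=0$ for all $t<n$, so $z_i^n=0$. In both cases $d_i(z^n)=0$.

For $n<m$ we therefore have $d_{k,k+1}(z^n)=0$. Telescoping gives

$$\sum_{l=1}^kq^{l-1}(Bz^n)_{l,k+1}=-1 .$$

Since $q^{l-1}<3$, we obtain $\|Bz^n\|\ge1/(3\sqrt k)$. Finally, $\|Bz^0\|=\sqrt{k+1}$. □

Consequently, no label-blind method has a complexity bound of the form $\kappa m^{\theta}$ times a polynomial in $\ell$, $D$ and $\log m$ with $\theta<1/2$. Theorem 2 gives $\theta=1$, up to a factor logarithmic in $\kappa$. We do not determine the exact exponent.

## References

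1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
2. Boţ, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886
3. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
4. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. arXiv:2206.05248
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
6. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
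7. Cholamjiak, P., Hieu, D.V., Cho, Y.J.: Relaxed forward–backward splitting methods for solving variational inclusions and applications. J. Sci. Comput. **88**, 85 (2021)
8. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872
9. Ene, A., Nguyen, H.L.: Adaptive and universal algorithms for variational inequalities with optimal convergence. arXiv:2010.07799
10. Gao, W., Chu, Y.-C., Ye, Y., Udell, M.: Gradient methods with online scaling. arXiv:2411.01803
11. Jiang, R., Mokhtari, A.: Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626
12. Kunstner, F., Portella, V.S., Schmidt, M., Harvey, N.: Searching for optimal per-coordinate step-sizes with multidimensional backtracking. Adv. Neural Inf. Process. Syst. **36** (2023)
13. Le, B.K., Tran, M.T., Pham, T.T.T., Vo, K.T.: Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis. arXiv:2609.29552
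14. Malitsky, Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
15. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Ou, H., Themelis, A., Latafat, P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936
17. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662
18. Tseng, P.: A modified forward–backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
19. Vũ, B.C.: A variable metric extension of the forward–backward–forward algorithm for monotone operators. Numer. Funct. Anal. Optim. **34**, 1050–1065 (2013)
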